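# VARIATIONAL SUMS OF MONOTONE OPERATORS AND MARKOV GENERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a maximal monotone operator in a separable Hilbert space $H$ with $0\in A0$, acting pointwise in $L^2(\Omega;H)$, where $\Omega$ is $\sigma$-finite. Let $-L$ generate a strongly continuous semigroup in $L^2(\Omega)$ which is sub-Markovian together with its adjoint. We prove that the variational sum of $A$ and $L$ is maximal monotone. No qualification condition is imposed, $A$ need not be a subdifferential, and $L$ need not be symmetric or sectorial. When the measure is finite, we also show that this sum is jointly continuous in $(A,L)$ for graph convergence, does not depend on the renorming used to define it, and is given by the Trotter-Lie formula.

Keywords: monotone operators, variational sum, Markov semigroups, Trotter-Lie formula, Gaussian width

AMS subject classification: 47H05, 47H20, 47D07

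## 1 Introduction

The variational sum of two maximal monotone operators is a graph limit of the sums of their Yosida regularizations. It is due to Attouch, Baillon and Théra [2]. Revalski and Théra [15] carried it over to suitably renormed reflexive spaces and compared it with their extended sum. These papers prove its maximality when the closure of the pointwise sum is already maximal, and when both operators are subdifferentials with a proper sum of potentials. Later it was shown that the variational sum contains the extended one (García [9]) and is representable (García and Lassonde [10]). Neither property gives maximality, which is what one needs in order to solve equations.

The model behind the construction is a differential operator added to a singular operator acting pointwise. We consider systems of this kind,
$$u+Lu+A(u)\ni f,\qquad u:\Omega\to H.$$
Here $H$ is a separable Hilbert space and $A$ is any maximal monotone operator in $H$ with $0\in A0$. The operator $L$ is a Markov generator in the sense of Definition 2.1. It may come from a measure-preserving flow, a degenerate diffusion or a jump process, with or without killing.

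Two cases are classical, and in both the pointwise sum is maximal. If $A$ is a subdifferential, its potential decreases under the resolvents of $L$ (Brezis [3], Theorem 4.4; see also Brezis and Strauss [6]). If $L$ is symmetric, then $\langle Lu,A_\lambda u\rangle\ge0$ and the criterion of Brezis, Crandall and Pazy [4] applies. In general there is no such estimate, and neither the pointwise nor the extended sum need be maximal (Remark 5.6).

We show that the variational sum of $A$ and $L$ is nevertheless maximal monotone on every $\sigma$-finite measure space. For finite measures we prove three further facts. The sum is continuous under simultaneous graph convergence of $A$ and $L$ within their classes, so all such approximations select the same solution. It is the same for all the norms allowed in [15]. Finally, its semigroup is given by the Trotter-Lie formula. The classical nonlinear versions of that formula assume maximality of the pointwise sum or of its closure [5, 12], or that both operators are subdifferentials [11].

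The role of the missing potential is played by the Gaussian width of the range of $u$, which is decreased both by nonexpansive maps of $H$ and by Markov averages. After the preliminaries of Section 2, we use it in Section 3 as a penalty. In Section 4 we construct an averaging operator by entropic optimal transport. In Section 5 this operator serves to double the variables, in the spirit of Kruzhkov [13], and yields a Cauchy estimate which is uniform in $A$. The main theorems follow from it. Section 6 treats the product formula.

## 2 Some preliminaries

The inner product and the norm of the separable real Hilbert space $H$ are written $\xi\cdot\zeta$ and $|\xi|$. Those of $X:=L^2(\Omega,m;H)$ and of other $L^2$ spaces are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Except in Theorem 5.5, $m$ is finite and is normalized to be a probability.

For a maximal monotone operator $T$ put $J^T_\lambda:=(I+\lambda T)^{-1}$, $T_\lambda:=(I-J^T_\lambda)/\lambda$ and $T_0:=T$. For maximal monotone operators, *graph convergence* $T^n\to T$ means that each point of $\mathrm{Gr}(T)$ is a strong limit of points of $\mathrm{Gr}(T^n)$. It is equivalent to pointwise convergence of the resolvents, for one or for all $\lambda>0$ (see [1]).

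Let $\mathcal I:=\{(\lambda,\mu):\lambda,\mu\ge0,\ \lambda+\mu>0\}$. The *variational sum* $A\underset{v}{+}B$ is the lower limit of the graphs of $A_\lambda+B_\mu$ as $(\lambda,\mu)\to0$ in $\mathcal I$. It is monotone. Hence it equals $T$ whenever $A_\lambda+B_\mu\to T$ with $T$ maximal monotone.

**Definition 2.1** *An operator $A$ in $H$ is* admissible *if it is maximal monotone and $0\in A0$. A bounded linear operator $P$ in $L^2(\Omega)$ is* substochastic *if $0\le g\le1$ implies $0\le Pg\le1$ and $0\le P^*g\le1$. We call $L$ a* Markov generator *if $-L$ generates a strongly continuous semigroup $(P_t)$ of substochastic operators.*

An admissible $A$ acts in $X$ pointwise, and $L$ acts in $X$ coordinatewise. Both are maximal monotone there, and we keep the same letters for them. The resolvents $R_\tau:=(I+\tau L)^{-1}$ are substochastic. For $f\in X$ and $(\lambda,\mu)\in\mathcal I$ we write
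$$u_{\lambda,\mu}:=(I+A_\lambda+L_\mu)^{-1}f.$$
If $B\ge0$ is a bounded symmetric operator in $H$, the quadratic form $\langle Lz,Bz\rangle=\langle LB^{1/2}z,B^{1/2}z\rangle$ is nonnegative, hence convex. A Markov generator of the form $(I-P)/\mu$ with $P$ substochastic, such as $L_\mu$, will be called *elementary*.

**Lemma 2.2** *Let $z\in X$ take its values in a closed ball centered at $0$, on which $\psi$ is convex with Lipschitz gradient and $\psi(0)=0$.*

(a) *If $\Lambda$ is elementary, then $\Lambda\psi(z)\le\nabla\psi(z)\cdot\Lambda z$ a.e.*

(b) *If $L$ is a Markov generator and $z\in\mathrm{Dom}(L)$, then $\langle Lz,\nabla\psi(z)-\nabla\psi(0)\rangle\ge0$.*

**Proof:** Affine minorants of $\psi$ are nonpositive at $0$. Hence $P\psi(z)\ge\psi(Pz)\ge\psi(z)+\nabla\psi(z)\cdot(Pz-z)$, which is (a). In (b) we may suppose $\nabla\psi(0)=0$, so that $\psi\ge0$. Integrate (a) for $\Lambda=L_\mu$, use $\Lambda^*1\ge0$, and let $\mu\downarrow0$. ■

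Let $(G_\xi)_{\xi\in H}$ be a centered Gaussian process with $\mathbf E\,G_\xi G_\zeta=\xi\cdot\zeta$. The *Gaussian width* of $K\subset H$ is
$$w(K):=\sup\Big\{\mathbf E\max_{\xi\in F}G_\xi:\ F\subset K\text{ finite}\Big\}.$$
A set and its closed convex hull have the same width.

**Theorem 2.3** (Sudakov, Fernique; see [14], Section 3.3) *A nonexpansive map of $H$ does not increase the width of any set. A set of width at most $W$ can be covered by $n(W,\delta)$ sets of diameter at most $\delta$, where $n(W,\delta)$ depends only on $W$ and $\delta>0$.*

For $x\in X$ let $K(x)$ be the closed convex hull of $0$ and the essential range of $x$, and put $w(x):=w(K(x))$. This function is sublinear on $X$ and finite at simple functions. It is lower semicontinuous, because when $x_n\to x$ every essential value of $x$ is a limit of essential values of the $x_n$. For substochastic $P$ we have $K(Px)\subset K(x)$. Together with Theorem 2.3 this gives, for admissible $A$,
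$$w(Px)\le w(x),\qquad w(J^A_\lambda x)\le w(x).\tag{2.1}$$

## 3 A problem penalized by the Gaussian width

Fix $W,\varepsilon>0$. In this section $\Omega$ has an atom $*$ of mass $1/2$, and $\Lambda$ is an elementary generator such that $(\Lambda g)(*)=0$ for all $g$. We put $P_t:=e^{-t\Lambda}$ and $Q_\tau:=(I+\tau\Lambda)^{-1}$. Let $A$ be admissible, let $\lambda>0$, and let $f$ satisfy $|f|\le1$, $f(*)=0$ and $w(f)\le W$.

Since $\Lambda+A_\lambda$ is monotone and Lipschitz, there is a unique $x\in X$ with
$$x+\Lambda x+a=f,\qquad a=A_\lambda x+p,\qquad p\in\varepsilon\,\partial w(x).\tag{3.1}$$
For functions on $\Omega\times\Omega$, a prime indicates evaluation at the second variable. Put $e:=(a-a')\cdot(x-x')$.

**Lemma 3.1** *The solution of (3.1) satisfies:*

(a) $w(x)\le W$ *and* $\|p\|^2\le\varepsilon W$;

(b) $x(*)=a(*)=0$ *and* $e\ge\lambda|A_\lambda x-A_\lambda x'|^2$ *a.e.;*

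(c) $|x|\le(I+\Lambda)^{-1}|f|\le1$, *and* $|\int Q_\tau\Lambda x|\le1/2$ *for all* $\tau\ge0$.

**Proof:** By (2.1), $\langle p,\Lambda x\rangle\ge0$ and $\langle p,A_\lambda x\rangle\ge0$. By sublinearity, $\langle p,x\rangle=\varepsilon w(x)$ and $\langle p,f\rangle\le\varepsilon W$. Multiplying (3.1) by $p$ gives (a).

Replacing $x$ by a point of $K(x)$ on a measurable set does not increase $w(x)$. Therefore $p(\omega)$ is a.e. an outer normal to $K(x)$ at $x(\omega)$. This gives the inequality in (b), and also $a\cdot x\ge0$. At the atom we have $x+a=0$, so both terms vanish there.

Where $x\ne0$ we have $\Lambda|x|\le(x/|x|)\cdot\Lambda x\le|f|-|x|$, and where $x=0$ we have $\Lambda|x|\le0$. Thus $|x|+\Lambda|x|\le|f|$, which proves the first part of (c). Since $Q_\tau^*\Lambda^*1\ge0$, we also get $|\int Q_\tau\Lambda x|\le\int Q_\tau\Lambda|x|\le\int|f|\le1/2$. ■

We shall use the notation
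$$E:=\langle\Lambda x,x\rangle,\quad \bar x:=\int x,\quad h:=a\cdot x=e(\cdot,*),\quad \bar e(\omega):=\int e(\omega,\cdot),\quad \Gamma:=x\cdot x'.$$
On $\Omega\times\Omega$ consider the Markov generator $\mathbb L:=\Lambda\otimes I+I\otimes\Lambda$, with semigroup $\mathbb P_t=P_t\otimes P_t$. From (3.1) and Lemma 3.1 we have $E+\int h\le1$ and $|\int a|\le3$. Consequently
$$\bar e=a\cdot(x-\bar x)+O(1),\qquad 0\le h\le2\bar e,\qquad \iint e=O(1),\tag{3.2}$$
$$\mathbb L\Gamma=e-h-h'+O(1),\qquad \|\mathbb L\Gamma\|_1=O(1),\tag{3.3}$$
where $O(1)$ is bounded by an absolute constant.

The purpose of the penalty is to exclude rare outlying values of $x$. For $N\ge2$ let
$$\Sigma_N:=\Big\{\int\phi x:\ 0\le\phi\le N,\ \int\phi=1\Big\}.$$
This is a closed convex subset of $K(x)$ containing $0$.

**Lemma 3.2** *For each $\eta>0$ there is $N=N(W,\varepsilon,\eta)$ such that every point of $K(x)$ lies within distance $\eta$ of $\Sigma_N$.*

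**Proof:** Split $K(x)$ into $n(W,\delta)$ Borel pieces of diameter at most $\delta$. If $x$ lies in a piece with probability at least $1/N$, its conditional mean on that piece belongs to $\Sigma_N$. Hence the pointwise projection $z$ of $x$ onto $\Sigma_N$ satisfies $\|x-z\|^2\le\delta^2+n(W,\delta)/N$. By Lemma 3.1(a),
$$w(x)-w(\Sigma_N)\le w(x)-w(z)\le(W/\varepsilon)^{1/2}\big(\delta^2+n(W,\delta)/N\big)^{1/2}.\tag{3.4}$$

Suppose $\xi\in K(x)$ is farther than $\eta$ from $\Sigma_N$. Take a unit vector $v$ with $v\cdot(\xi-\zeta)\ge\eta$ for all $\zeta\in\Sigma_N$. Write $G_\zeta=(v\cdot\zeta)G_v+\tilde G_\zeta$, with $\tilde G$ independent of $G_v$. For finite $F\subset\Sigma_N$, on the event $G_v>0$ we have
$$\max_{F\cup\{\xi\}}G-\max_FG\ \ge\ \big(\eta G_v+\tilde G_\xi-\max_F\tilde G\big)^+.$$
Since $\mathbf E\max_F\tilde G\le W$, conditioning on $G_v$ gives $w(x)-w(\Sigma_N)\ge\mathbf E(\eta G_v-W)^+>0$. This contradicts (3.4) if $\delta$ is small and then $N$ is large. ■

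In the rest of this section, $o(1)$ denotes a quantity tending to $0$ with the time parameter, at a rate depending only on $W$ and $\varepsilon$ (and on $M$ in Proposition 3.5). In particular the rate does not depend on $A$, $\lambda$ or $\Lambda$.

**Lemma 3.3** $\|\int_0^sP_t\bar e\,dt\|_\infty=o(1)$ *as* $s\downarrow0$.

**Proof:** Let $0<\eta\le1$, take $N$ from Lemma 3.2, and define $\theta$ by $\theta\log N=\eta^2/2$. The letter $c$ stands for constants depending only on $W,\varepsilon,\eta$. Put
$$\Phi(\zeta):=\max_{n\in H}\Big\{n\cdot\zeta-\tfrac12|n|^2-\theta\log\int e^{n\cdot x/\theta}\Big\}.$$
This function is convex with Lipschitz gradient. The maximizer $n=\nabla\Phi(\zeta)$ satisfies
$$\zeta=n+z,\qquad z:=\int\phi x,\qquad \phi:=e^{n\cdot x/\theta}\Big/\int e^{n\cdot x/\theta}.$$
By Jensen's inequality, $0\le\Phi\le\frac12\mathrm{dist}(\cdot,\Sigma_N)^2+\theta\log N$. Therefore the convex function
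$$\psi(\xi):=\Phi(\xi+\eta(\xi-\bar x))-\Phi(-\eta\bar x)$$
satisfies $|\psi|\le5\eta^2$ on $K(x)$.

Fix $\omega$ and let $n,\phi,z$ correspond to $\zeta=x(\omega)+\eta(x(\omega)-\bar x)$. Then $|n|\le4$ and $\phi=\chi(n\cdot x)$, where $0\le\chi,\chi'\le c$ on $[-4,4]$. We claim that $\alpha:=\int\phi a$ satisfies
$$\alpha\cdot n\ge-c,\qquad\alpha\cdot z\ge-c,\qquad\alpha\cdot\bar x\ge-c.\tag{3.5}$$
Since $r\mapsto cr-\chi(r)$ is nondecreasing, Lemma 2.2(b) gives
$$\int\phi\,(n\cdot\Lambda x)\le c\int(n\cdot x)(n\cdot\Lambda x)+\chi(0)\,n\cdot\int\Lambda x.$$
The right side is bounded because $E\le1$ and $|\int\Lambda x|\le1/2$. With (3.1) this proves the first inequality. The other two follow from (3.2), since
$$\alpha\cdot z=\int\phi h-\tfrac12\iint\phi\phi'e,\qquad \alpha\cdot\bar x=\int\phi(h-\bar e)+O(1).$$

As $(1+\eta)x(\omega)=n+z+\eta\bar x$, (3.5) gives $\alpha\cdot x(\omega)\ge-c$. Expanding the inequality $\int\phi\,e(\omega,\cdot)\ge0$, we obtain
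$$a(\omega)\cdot(x(\omega)-z)\ge\alpha\cdot x(\omega)-\int\phi h\ge-c.$$
Now $n=(x(\omega)-z)+\eta(x(\omega)-\bar x)$ and $\nabla\psi(x(\omega))=(1+\eta)n$. Using (3.2), (3.1) and Lemma 2.2(a), we get at almost every $\omega$
$$\eta\bar e\le c+a\cdot n\le c-n\cdot\Lambda x\le c-(1+\eta)^{-1}\Lambda\psi(x).$$
Applying $P_t$ and integrating gives $\int_0^sP_t\bar e\,dt\le cs+10\eta$. Since $\eta$ is arbitrary, the lemma follows. ■

The next lemma says that $P_sx$ is uniformly close to $x$ as far as inner products are concerned. The functions themselves need not be close, since $A$ may contain a fast rotation.

**Lemma 3.4** *Let $\Delta_s:=\Gamma-\mathbb P_s\Gamma$. Then $\|\Delta_s\|_\infty=o(1)$.*

**Proof:** By (3.2), (3.3) and Lemma 3.3, $\Delta_s=\int_0^s\mathbb P_te\,dt+o(1)$ uniformly. The first term is nonnegative, and its integral in the second variable is at most $\int_0^sP_t\bar e\,dt$. So there is $\gamma=o(1)$ with
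$$\Delta_s\ge-\gamma,\qquad\int|\Delta_s(\omega,\cdot)|\le\gamma\quad\text{a.e.}\tag{3.6}$$
Write $\Delta_s=q(Y,Y')$, where $Y:=(x,P_sx)$ and $q((\xi_1,\xi_2),(\zeta_1,\zeta_2)):=\xi_1\cdot\zeta_1-\xi_2\cdot\zeta_2$. By continuity, (3.6) holds at all points of the essential range of $Y$.

Let $\xi=(\xi_1,\xi_2)$ be such a point. Given $\eta>0$, Lemma 3.2 provides a probability density $\phi\le N$ such that $z=(z_1,z_2):=\int\phi Y$ satisfies $|\xi_1-z_1|\le\eta$. By (3.6), $|q(z,\zeta)|\le N\gamma$ for every essential value $\zeta$ of $Y$, and hence also for $\zeta=z$. Thus
$$|\xi_1-z_1|^2-|\xi_2-z_2|^2=q(\xi-z,\xi-z)\ge-(1+3N)\gamma,$$
so $|\xi_2-z_2|\le2\eta$ for small $s$. For every essential value $\zeta$ we then have $|q(\xi,\zeta)|\le3\eta+N\gamma$. ■

Let $C:=\int x\otimes x$, a nonnegative trace class operator in $H$. For $M>0$ put $b_M(r):=Mr/(1+Mr)$. The following energy inequality is the goal of this section.

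**Proposition 3.5** *For each $M>0$ we have $\langle\Lambda Q_\tau x,\ b_M(C)Q_\tau x\rangle\le E+o(1)$ as $\tau\downarrow0$.*

**Proof:** Identify kernels on $\Omega\times\Omega$ with Hilbert-Schmidt operators, so that $\mathbb L\Gamma=\Lambda\Gamma+\Gamma\Lambda^*$. Define $U:H\to L^2(\Omega)$ by $U\xi:=x\cdot\xi$. Then $\Gamma=UU^*$ and $C=U^*U$.

The operator $\Psi:=b_M(\Gamma)=MU(I+MC)^{-1}U^*$ has a kernel bounded by $M$. Multiplying on both sides by $I+M\Gamma=(I-\Psi)^{-1}$, one checks that
$$\mathbb L\Psi=M(I-\Psi)(\mathbb L\Gamma)(I-\Psi)+\Psi(\Lambda+\Lambda^*)\Psi.$$
The first term has $L^1$ norm at most $M(1+M)^2\|\mathbb L\Gamma\|_1$. The second is a nonnegative operator of trace at most $2M^2E$, and the trace bounds its $L^2$ norm. Hence $\|\mathbb L\Psi\|_1$ and $\langle\mathbb L\Psi,\Psi\rangle$ are bounded in terms of $M$.

By Lemma 3.4, $\langle\mathbb L\Delta_s,\Delta_s\rangle\le2\|\mathbb L\Gamma\|_1\|\Delta_s\|_\infty=o(1)$. The Cauchy-Schwarz inequality for $\mathbb L+\mathbb L^*$ gives
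$$|\langle\mathbb L\Delta_s,\Psi\rangle|\le|\langle\Delta_s,\mathbb L\Psi\rangle|+2\langle\mathbb L\Delta_s,\Delta_s\rangle^{1/2}\langle\mathbb L\Psi,\Psi\rangle^{1/2}=o(1).$$
Also $\langle\mathbb L\Gamma,\Psi\rangle=2\langle\Lambda x,b_M(C)x\rangle\le2E$. Since $\Delta_t=\int_0^t(\mathbb L\Gamma-\mathbb L\Delta_s)\,ds$, it follows that
$$\langle\Delta_t,\Psi\rangle\le(2E+o(1))\,t.\tag{3.7}$$

On nonnegative trace class operators, the function $F(Z):=\mathrm{tr}\,Z-M^{-1}\log\det(I+MZ)$ is convex and has gradient $b_M(Z)$. Put $C_t:=U^*P_t^*P_tU$ and $D_t:=C-C_t\ge0$. The operators $C_t$ and $\mathbb P_t\Gamma$ have the same nonzero eigenvalues, so
$$\int_0^1\mathrm{tr}\,[b_M(C_t+\sigma D_t)D_t]\,d\sigma=F(C)-F(C_t)=F(\Gamma)-F(\mathbb P_t\Gamma)\le\langle\Delta_t,\Psi\rangle.$$
Let $0<\delta<1$. For $\sigma\ge\delta$ we have $C_t+\sigma D_t\ge\delta C$. As $b_M$ is operator monotone, the left side is at least $(1-\delta)\,\mathrm{tr}\,[b_{\delta M}(C)D_t]$. We apply this and (3.7) with $M/\delta$ in place of $M$. Since $\delta$ is arbitrary and $E\le1$, we obtain, with $B:=b_M(C)$,
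$$\mathrm{tr}\,[BD_t]\le(2E+o(1))\,t.$$

Finally, $\mathrm{tr}\,[BD_t]$ is at most $1$ for all $t$, and its derivative is $2\langle\Lambda P_tx,BP_tx\rangle$. Since $Q_\tau=\int_0^\infty e^{-s}P_{\tau s}\,ds$, convexity and an integration by parts give
$$\langle\Lambda Q_\tau x,BQ_\tau x\rangle\le\frac1{2\tau}\int_0^\infty e^{-s}\,\mathrm{tr}\,[BD_{\tau s}]\,ds\le E+o(1).\qquad■$$

## 4 An averaging operator

We need a symmetric average which hardly moves a given function and whose energy is controlled by the form in Proposition 3.5. We obtain it from the entropic optimal coupling between the law of the function and a Gaussian. Hessian bounds for such couplings appear in the work of Fathi, Gozlan and Prod'homme [8]. The use of the Cramér-Rao inequality to obtain them is due to Chewi and Pooladian [7]. We prove the infinite-dimensional version that we need.

**Lemma 4.1** *For $W,\delta>0$ there is $M=M(W,\delta)$ with the following property. Let $y\in X$ satisfy $|y|\le1$, $w(y)\le W$ and $\int y\otimes y\le2C$, where $C$ is a nonnegative trace class operator. Then there is a symmetric substochastic operator $\Theta$ with a bounded kernel such that $\|y-\Theta y\|\le\delta$ and*
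$$\langle Ly,\Theta y\rangle\le\langle Ly,b_M(C)y\rangle+\delta\Big|\int Ly\Big|$$
*for every Markov generator $L$ with $y\in\mathrm{Dom}(L)$.*

**Proof:** Put $\beta:=2W/\delta^2$. Let $\nu$ be the average of the law of $y$ and the Dirac mass at $0$. It is carried by $K:=K(y)$, which is compact by Theorem 2.3. We use a version of $G$ which is jointly measurable with respect to $\nu$ and the Gaussian probability. For $\varphi$ continuous on $K$ define
$$Z:=\int e^{\beta G_\zeta-\beta^2\varphi(\zeta)}d\nu(\zeta),\qquad Y:=\frac1Z\int\zeta\,e^{\beta G_\zeta-\beta^2\varphi(\zeta)}d\nu(\zeta),$$
$$j(\xi):=\beta^{-2}\log\mathbf E\,\frac{e^{\beta G_\xi}}Z,\qquad\rho(\xi):=\frac{e^{\beta G_\xi-\beta^2j(\xi)}}Z.$$
If $\bar\zeta$ is the mean of $\nu$, Jensen's inequality gives
$$Z\ge\exp(\beta G_{\bar\zeta}-\beta^2\|\varphi\|_\infty).\tag{4.1}$$
So $1/Z$ has all moments, which justifies the differentiations below.

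Let $\mathbf E^\xi$ be the expectation with density $\rho(\xi)$. Let $\partial_n$ be the derivative under the shift $G_\zeta\mapsto G_\zeta+t\,n\cdot\zeta$. Gaussian integration by parts reads
$$\mathbf E^\xi[FS_n]=\mathbf E^\xi[\partial_nF],\qquad S_n:=G_n-\beta(\xi-Y)\cdot n.\tag{4.2}$$
Taking $F=1$ we find
$$\nabla j(\xi)\cdot n=\beta^{-1}\mathbf E^\xi G_n=(\xi-\mathbf E^\xi Y)\cdot n.\tag{4.3}$$
Thus $j$ is $2$-Lipschitz on the unit ball. The map $\varphi\mapsto(j-j(0))|_K$ is continuous for the uniform norm. It preserves the compact convex set of $2$-Lipschitz functions on $K$ vanishing at $0$. Let $\varphi$ be a fixed point, given by Schauder's theorem. Since $\int e^{\beta^2(j-\varphi)}d\nu=1$, we have $j=\varphi$ on $K$.

Now $\int\rho\,d\nu=1$ and $\mathbf E\rho(\xi)=1$. So $k(\xi,\zeta):=\mathbf E[\rho(\xi)\rho(\zeta)]$ is a symmetric stochastic kernel, and its operator in $L^2(\nu)$ lies between $0$ and $I$. By (4.1), $\rho(\xi)\le\exp(\beta G_{\xi-\bar\zeta}+4\beta^2)$ for $|\xi|\le1$. Hence $k\le e^{16\beta^2}$ on the unit ball. By (4.3), $\nabla j(\xi)=\xi-\int k(\xi,\zeta)\zeta\,d\nu(\zeta)$. Therefore
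$$\int|\nabla j|^2d\nu\le\int\zeta\cdot\nabla j(\zeta)\,d\nu=\beta^{-1}\mathbf E\int\rho(\zeta)G_\zeta\,d\nu\le W/\beta=\delta^2/2.$$
Let $\Theta$ have the kernel $\frac12k(y,y')$. It is symmetric and substochastic, and $\Theta y=y-\nabla j(y)$. The last estimate gives $\|y-\Theta y\|\le\delta$ and $|\nabla j(0)|\le\delta$.

Put $M:=\beta^2e^{16\beta^2}$. For $|\xi|\le1$, (4.2) gives $\mathbf E^\xi S_n=0$, $\mathbf E^\xi[G_vS_n]=v\cdot n$ and
$$\mathbf E^\xi S_n^2=\mathbf E^\xi\partial_nS_n\le|n|^2+\beta^2\int k(\xi,\zeta)(\zeta\cdot n)^2d\nu(\zeta)\le n\cdot(I+MC)n.$$
Choosing $n=(I+MC)^{-1}v$, we get
$$v\cdot\nabla^2j(\xi)v=\mathrm{Var}^\xi(G_v)\ge2\,v\cdot n-\mathbf E^\xi S_n^2\ge v\cdot(I+MC)^{-1}v.$$
So $\psi(\xi):=j(\xi)-\frac12\xi\cdot(I+MC)^{-1}\xi$ is convex on the unit ball. We have $\nabla\psi(y)=b_M(C)y-\Theta y$ and $|\nabla\psi(0)|\le\delta$. Lemma 2.2(b) gives the required inequality. ■

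## 5 Maximality and continuity of the variational sum

The main estimate does not depend on $A$, and depends on $L$ only through $\|f-R_\tau f\|$.

**Proposition 5.1** *There is an absolute constant $c$, and for $W>0$ and $0<\delta<1$ there is $\tau_0=\tau_0(W,\delta)\in(0,1)$, such that the following holds on every probability space. Let $A$ be admissible and $L$ a Markov generator, and let $|f|\le1$, $w(f)\le W$ and $0<\tau\le\tau_0$. For $(\lambda,\mu_1),(\lambda,\mu_2)\in\mathcal I$ put $u_i:=u_{\lambda,\mu_i}$. Then*
$$\|u_1-u_2\|^2+\lambda\|A_\lambda u_1\|^2\le c\Big(\delta+\|f-R_\tau f\|^{1/2}+\frac{\lambda+\mu_1+\mu_2}{\tau^2}\Big),$$
*where the second term on the left is omitted if $\lambda=0$.*

**Proof:** Graph convergence is preserved by adding a fixed Lipschitz monotone map. So the cases where a parameter vanishes follow by a limit, and we suppose $\lambda,\mu_1,\mu_2>0$. Write $R:=R_\tau$ and $\kappa:=(\lambda+\mu_1+\mu_2)/\tau^2$.

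Let $\hat\Omega$ be the disjoint union of two copies of $\Omega$, each of mass $1/4$, and an atom of mass $1/2$. On $\hat\Omega$ we solve (3.1) with $\Lambda:=L_{\mu_1}\oplus L_{\mu_2}\oplus0$, with right side $(f,f,0)$ and with $\varepsilon:=\delta/W$. Write $x=(x_1,x_2,0)$ and keep the notation of Section 3. For $\hat u:=(u_1,u_2,0)$, monotonicity gives
$$\|x-\hat u\|^2+\lambda\|A_\lambda x-A_\lambda\hat u\|^2\le\|p\|^2\le\delta.\tag{5.1}$$

Put $v:=(x_1+x_2)/2$ and $y:=Rv$. Then $K(y)\subset K(x)$ and $\int y\otimes y\le2C$. Take $M$ and $\Theta$ from Lemma 4.1 and put $B:=b_M(C)$. Choose $\tau_0$ so that the term $o(1)$ in Proposition 3.5 is at most $\delta$ for $\tau\le\tau_0$.

Let $Q^i:=(I+\tau L_{\mu_i})^{-1}=I-\tau L_{\tau+\mu_i}$. From $L_\tau-L_{\tau+\mu}=\mu L_\tau L_{\tau+\mu}$ and $\|L_\tau\|\le1/\tau$ we get
$$\|Q^i-R\|\le\tau\kappa,\qquad\|L_{\mu_i}Q^i-LR\|\le\kappa.\tag{5.2}$$
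Define $V:L^2(\hat\Omega)\to L^2(\Omega)$ by $Vz:=(Q^1z_1+Q^2z_2)/2$. By (3.1), (5.2) and Lemma 3.1(c),
$$Vx=y+O(\tau\kappa),\quad Va=Rf-y-Ly+O(\kappa),\quad\|Va\|\le3/\tau,\quad\Big|\int Ly\Big|\le1+\kappa.\tag{5.3}$$

The operator $\Xi:=\frac12V^*\Theta V$ on $\hat\Omega$ is symmetric and substochastic, and it has a kernel, which we also call $\Xi$. Lemma 3.1(b) gives
$$\langle a,x-\Xi x\rangle=\tfrac12\iint\Xi\,e+\int(1-\Xi1)h\ \ge\ \lambda\langle A_\lambda x,(I-\Xi)A_\lambda x\rangle.$$
Since $\|VA_\lambda x\|\le\|Va\|+\|Vp\|=O(1/\tau)$, the right side is at least $\lambda\|A_\lambda x\|^2-O(\kappa)$. For the left side, (3.1) and (5.3) give
$$2\langle a,x\rangle=\langle f,v\rangle-\|v\|^2-\tfrac14\|x_1-x_2\|^2-2E,$$
$$2\langle a,\Xi x\rangle=\langle Rf-y-Ly,\Theta y\rangle+O(\kappa).$$
As $\langle y,\Theta y\rangle\le\|v\|^2$, we arrive at
$$\tfrac14\|x_1-x_2\|^2+2\lambda\|A_\lambda x\|^2\le\big[\langle f,v\rangle-\langle Rf,\Theta y\rangle\big]+\big[\langle Ly,\Theta y\rangle-2E\big]+O(\kappa).\tag{5.4}$$

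The first bracket equals $\langle f-R^*Rf,v\rangle+\langle Rf,y-\Theta y\rangle$. Since $\|f-R^*Rf\|^2\le\|f\|^2-\|Rf\|^2\le2\|f-Rf\|$, it is at most $(2\|f-Rf\|)^{1/2}+\delta$.

For the second bracket we use in turn Lemma 4.1 with (5.3), convexity, (5.2) and Proposition 3.5:
$$\begin{aligned}\langle Ly,\Theta y\rangle&\le\langle Ly,By\rangle+\delta+\kappa\\&\le\tfrac12\sum_{i=1}^2\langle LRx_i,BRx_i\rangle+\delta+\kappa\\&=2\langle\Lambda Q_\tau x,BQ_\tau x\rangle+\delta+O(\kappa)\\&\le2E+3\delta+O(\kappa).\end{aligned}$$
Inserting both bounds in (5.4) and using (5.1) proves the proposition. ■

The next lemma allows an auxiliary probability space $\Omega_0$, which is needed only in Section 6. Functions on $\Omega$ are regarded as functions on $\Omega_0\times\Omega$.

**Lemma 5.2** *Let $A$ be admissible, $L$ a Markov generator and $f\in X$. Then $u:=\lim_{\mu\downarrow0}u_{0,\mu}$ exists. Further, let $A^n\to A$ be admissible operators and let $(\lambda_n,\mu_n)\to0$ in $\mathcal I$. Let $L^n$ be Markov generators on $\Omega_0\times\Omega$ such that $(I+\tau L^n)^{-1}g\to R_\tau g$ for all $g\in X$ and $\tau>0$. Then*
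$$u^n_{\lambda_n,\mu_n}:=(I+A^n_{\lambda_n}+L^n_{\mu_n})^{-1}f\ \to\ u.$$

**Proof:** Resolvents are nonexpansive, so we may suppose that $f$ is simple. Then $w(f)<\infty$. Replacing $A$ by $s^{-1}A(s\,\cdot)$, and likewise $A^n$, we may also suppose $|f|\le1$. By Proposition 5.1, $u_{0,\mu}$ is Cauchy as $\mu\downarrow0$.

Fix $\mu>0$. We have $A^n_{\lambda_n}\to A$ in $H$, and hence in $X$ by dominated convergence of the resolvents. Choose $(z_n,a_n)\in\mathrm{Gr}(A^n_{\lambda_n})$ tending to $(u_{0,\mu},\,f-u_{0,\mu}-L_\mu u_{0,\mu})$. Then $z_n+a_n+L^n_\mu z_n\to f$, so $u^n_{\lambda_n,\mu}\to u_{0,\mu}$. Proposition 5.1 on $\Omega_0\times\Omega$ now gives
$$\limsup_n\|u^n_{\lambda_n,\mu_n}-u_{0,\mu}\|^2\le c\big(\delta+\|f-R_\tau f\|^{1/2}+\mu/\tau^2\big).$$
Let $\mu$, then $\tau$, then $\delta$ tend to $0$. ■

We can now prove the main result.

**Theorem 5.3** *Let $m$ be finite, $A$ admissible and $L$ a Markov generator. Then:*

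(1) *$A\underset{v}{+}L$ is maximal monotone in $L^2(\Omega;H)$, and it is the graph limit of $A_\lambda+L_\mu$;*

(2) *if admissible operators $A^n$ graph-converge to $A$ and Markov generators $L^n$ on $\Omega$ graph-converge to $L$, then $A^n\underset{v}{+}L^n$ graph-converges to $A\underset{v}{+}L$.*

**Proof:** By Lemma 5.2 with constant sequences, the resolvents $(I+A_\lambda+L_\mu)^{-1}$ converge pointwise on $X$. Their limit is firmly nonexpansive and everywhere defined. By Minty's theorem it is the resolvent of a maximal monotone operator, which proves (1).

For (2), fix $f$. By (1) we can choose $(\lambda_n,\mu_n)\to0$ such that $u^n_{\lambda_n,\mu_n}$ is within $1/n$ of $(I+(A^n\underset{v}{+}L^n))^{-1}f$. Lemma 5.2 then gives the convergence of the resolvents. ■

In [15] the regularization of $T$ is $(T^{-1}+\lambda J^{-1})^{-1}$. Here $J$ is the duality mapping of an equivalent norm which, like its dual norm, is locally uniformly rotund and Fréchet differentiable away from $0$. The resulting sum could a priori depend on this norm.

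**Theorem 5.4** *Under the assumptions of Theorem 5.3, all such norms on $X$ give the same variational sum of $A$ and $L$.*

**Proof:** Identify $X^*$ with $X$. Let $f$ be simple, $(\lambda,\mu)\in\mathcal I$ and $\nu:=\lambda+\mu\le1$. The sum of the new regularizations is maximal monotone, so there are $x,a,b$ with
$$x+a+b=f,\qquad a\in A(x-\lambda J^{-1}a),\qquad b=L(x-\mu J^{-1}b).$$
Comparison with $(0,0)$ shows that $x$ and $\lambda\|a\|^2+\mu\|b\|^2$ are bounded. Since $a+b$ is bounded, $\|a\|+\|b\|=O(\nu^{-1/2})$.

Put $z:=u_{\nu,0}$, $a_0:=A_\nu z$ and $b_0:=Lz$. By Proposition 5.1, after rescaling $f$, we have $\|a_0\|+\|b_0\|=o(\nu^{-1/2})$. Adding the monotonicity inequalities for $A$ and $L$ gives
$$\|x-z\|^2\le\nu\langle a-a_0,a_0\rangle-\lambda\langle a-a_0,J^{-1}a\rangle-\mu\langle b-b_0,J^{-1}b\rangle.\tag{5.5}$$
Dropping the nonpositive terms, we bound the right side by a constant times $\nu(\|a\|+\|b\|)(\|a_0\|+\|b_0\|)$, which tends to $0$. So $x$ has the same limit as $z$. By density, the new sums graph-converge to the operator of Theorem 5.3. ■

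Maximality extends to infinite measures by means of a weight.

**Theorem 5.5** *Assertion (1) of Theorem 5.3 holds for every $\sigma$-finite measure $m$, with the Hilbert norm on $X$.*

**Proof:** Take any $f\in X$ and use the notation of the previous proof with $J=I$. The vectors $a,b,a_0$ are $O(\nu^{-1/2})$, and the right side of (5.5) equals
$$-\nu\|a-a_0\|^2+\mu\langle a-a_0,f-x\rangle+\mu\langle x-z,b\rangle.$$
Hence $u_{\lambda,\mu}-u_{\nu,0}\to0$. It is therefore enough to prove that $z=u_{\nu,0}$ converges as $\nu\downarrow0$.

Choose an integrable $g_0$ with $0<g_0\le1$ and put $g:=(I+2L^*)^{-1}g_0$. Then $g$ is integrable, $0<g\le1$ and $P_t^*g\le e^{t/2}g$. So $e^{-t/2}P_t$ extends to a strongly continuous substochastic semigroup for the finite measure $gm$. Its Markov generator $\tilde L$ extends $L+\frac12I$, and
$$z+(2A)_{\nu/2}z+2\tilde Lz=2f.$$
By Theorem 5.3, $z$ converges in $L^2(gm;H)$. The argument of Lemma 3.1(c) gives $|u_{\nu,\mu}|\le(I+L_\mu)^{-1}|f|$, and so $|z|\le(I+L)^{-1}|f|\in L^2(m)$. By dominated convergence, $z$ converges in $X$. ■

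**Remark 5.6** By Theorem 4.9 of [15], $A\underset{v}{+}L$ contains the extended sum of $A$ and $L$. The inclusion can be strict. Let $\Omega$ be the circle $\mathbf T$, and take $L=\partial_\omega$, $H=L^2(\mathbf T)$ and $A=\partial_s$. A skew-adjoint operator coincides with all its enlargements. So the extended and pointwise sums both equal $\partial_\omega+\partial_s$ with domain $H^1(\mathbf T^2)$, which is not closed. We do not decide whether $\mathrm{Gr}(A+L)$ is always dense in the graph of the variational sum.

## 6 The Trotter-Lie formula

Let $m$ be finite again. Let $(S_t)$ be the semigroup generated by $-A$ on
$$\mathcal C:=\{u\in X:\ u(\omega)\in\overline{\mathrm{Dom}(A)}\ \text{a.e.}\},$$
which is the closure of the domain of $A$ in $X$. Each $P_t$ maps $\mathcal C$ into itself. We use the following nonlinear form of Chernoff's theorem.

**Theorem 6.1** (Brezis and Pazy; see [3], Theorem 4.3) *Let $T$ be maximal monotone in a Hilbert space, and let $F_t$, $t>0$, be nonexpansive maps of $\overline{\mathrm{Dom}(T)}$ into itself. Suppose that $(I+\frac\gamma t(I-F_t))^{-1}f\to J^T_\gamma f$ as $t\downarrow0$, for all $\gamma>0$ and $f\in\overline{\mathrm{Dom}(T)}$. Then for such $f$, $(F_{t/n})^nf$ converges to the orbit of $f$ under the semigroup generated by $-T$, uniformly for bounded $t$.*

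**Theorem 6.2** *Let $m$ be finite, $A$ admissible and $L$ a Markov generator. Then the domain of $T:=A\underset{v}{+}L$ is dense in $\mathcal C$. The semigroup generated by $-T$ is given, for every $f\in\mathcal C$ and uniformly for bounded $t$, by*
$$\lim_{n\to\infty}(P_{t/n}S_{t/n})^nf.$$

**Proof:** As $\gamma\downarrow0$, $\gamma L$ graph-converges to $0$, and $\gamma A$ graph-converges to the normal cone operator of $\overline{\mathrm{Dom}(A)}$. Since $\gamma T=\gamma A\underset{v}{+}\gamma L$, Theorem 5.3(2) shows that $J^T_\gamma$ tends to the projection onto $\mathcal C$. Hence $\overline{\mathrm{Dom}(T)}=\mathcal C$.

By rescaling time, it suffices to check the hypothesis of Theorem 6.1 for $\gamma=1$. Fix $f\in\mathcal C$, put $u:=J^T_1f$, and let $x=x_t\in\mathcal C$ solve
$$x=P_tS_tx+t(f-x).\tag{6.1}$$
Then $\|x\|\le\|f\|$. We must show that $x\to u$ as $t\downarrow0$.

On $[0,1]\times\Omega$ let $L^t:=t^{-1}\partial_\sigma$, with the boundary condition $z(0)=P_tz(1)$. This is a Markov generator: its semigroup translates in $\sigma$ and applies $P_t$ at each passage from $1$ to $0$. For $g\in\mathrm{Dom}(L)$, the function $P_tg+\sigma(g-P_tg)$ lies in $\mathrm{Dom}(L^t)$ and tends to $g$, and its image under $L^t$ tends to $Lg$. So the $L^t$ satisfy the hypothesis of Lemma 5.2.

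The semigroups generated by $-A_\lambda$ converge to $(S_t)$ on $\mathcal C$. Hence we can choose $\lambda=\lambda(t)\in(0,t)$ so that the solution of
$$\partial_\sigma y=-tA_\lambda y,\qquad y(0)=x$$
satisfies $\|y(1)-S_tx\|\le t^2$. Let $z:=(I+A_\lambda+L^t)^{-1}f$, that is,
$$\partial_\sigma z=t(f-z-A_\lambda z),\qquad z(0)=P_tz(1).$$
By Lemma 5.2, $z\to u$ in $L^2(0,1;X)$.

Let $g\in X$ belong to the domain of $A$. By monotonicity, $\|z(\sigma)-g\|$ increases by at most $O(t)$ on any subinterval of $[0,1]$. Moreover $\|z(0)-g\|\le\|z(1)-g\|+\|P_tg-g\|$. So the oscillation of $\|z(\cdot)-g\|$ on $[0,1]$ tends to $0$. By (6.1) the same is true of $\|y(\cdot)-g\|$, and by density both facts hold for all $g\in\mathcal C$.

Take $g=u$ for $z$. For $y$ take $g=u$ and $g=f$, and subtract the squares. We obtain, uniformly in $\sigma$,
$$z(\sigma)\to u,\qquad\langle f-u,y(\sigma)-x\rangle\to0.\tag{6.2}$$

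Put $d:=z-y$. By (6.1), $\|d(0)+t(f-x)\|\le\|d(1)\|+t^2$. By monotonicity,
$$\|d(1)\|^2-\|d(0)\|^2\le2t\int_0^1\langle f-z,d\rangle\,d\sigma.$$
These two inequalities give
$$\langle f-x,d(0)\rangle\le\int_0^1\langle f-z,d\rangle\,d\sigma+O(t).$$
In view of (6.2), this becomes $\langle f-x,u-x\rangle\le\langle f-u,u-x\rangle+o(1)$. Thus $\|u-x\|^2\to0$. ■
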